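\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Xd}{X_{\mathrm{data}}}
\newcommand{\Xa}{X_{\mathrm{aux}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\rank}{rank}

\title{A Short Proof of Exponential Convergence for\\ Supervised Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Supervised matrix factorization (SMF) fits a low-rank factorization and a classifier together. Lee, Lyu and Yao showed that a lifted projected gradient method for SMF converges exponentially fast to a global minimizer when the condition number is below $3$. We give a proof of about one page. It covers both of their models, arbitrary closed convex constraints, and the misspecified case. One inner-product inequality replaces their subspace construction and auxiliary iterates, and one quadratic form replaces their Hessian eigenvalue computations. Two constants in the published statement are incorrect, as we show by examples with two samples, and we prove the theorem with these constants corrected. A few additional lines raise the admissible condition number to $2+\sqrt5$ in the correctly specified case.
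\end{abstract}

\section{Introduction}

A factorization $\Xd\approx WH$ compresses high-dimensional observations into a few features, but the features that best reconstruct the data need not predict its labels. Supervised matrix factorization, which goes back to Mairal et al.\ \cite{mairal}, adds a classification loss to the reconstruction error. The classifier reads either the codes $H$ (the feature-based model, SMF-$H$) or the filtered signals $W^T\Xd$ (the filter-based model, SMF-$W$). Both training problems are nonconvex.

Lee, Lyu and Yao \cite{LLY} rewrote each of them as the minimization of a convex function under a convex constraint and a rank constraint. Their algorithm takes a gradient step, projects onto the convex set, and truncates a singular value decomposition (SVD). Their main theorem \cite[Thm.~3.5]{LLY} asserts that the iterates converge exponentially fast to the global minimizer. Its general form \cite[Thm.~D.1]{LLY} allows the low-rank model to be misspecified.

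\paragraph{Contributions}
The proof in \cite{LLY} addresses two difficulties: SVD truncation can increase distances, and the Hessian couples several blocks of variables. We show that each takes only a few lines.
\begin{itemize}
\item We prove the main theorem and its general form by one argument, with a smaller error term in the misspecified case (Theorem \ref{thm:main}). No result of \cite{LLY} is used.
\item We improve the contraction factor in the correctly specified case (Theorem \ref{thm:golden}). This part is not needed for Theorem \ref{thm:main}.
\item We show that the printed rate can fail for large stepsizes, and that the printed smoothness constant for SMF-$H$ allows the algorithm to cycle (Section \ref{sec:examples}). Both constants therefore have to change.
\end{itemize}

\subsection{Notations}

We write $\norm{\cdot}$ for the Euclidean or Frobenius norm and $\norm{\cdot}_2$ for the operator norm. Horizontal and vertical concatenation are written $[A,B]$ and $[A\parallel B]$. Parameters are pairs of matrices $Z=[\theta,\gamma]$, with $\norm{Z}^2=\norm{\theta}^2+\norm{\gamma}^2$ and the corresponding inner product. The set $\Theta$ is a nonempty closed convex set of such pairs. A point $Z^*\in\Theta$ is \emph{stationary} for $f$ over $\Theta$ if $\ip{\nabla f(Z^*)}{Z-Z^*}\ge0$ for all $Z\in\Theta$.

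Beyond calculus and the SVD, we use two textbook facts.
\begin{description}
\item[(F1)] The nearest-point map $\Pi_\Theta$ is $1$-Lipschitz. A point $Z'\in\Theta$ equals $\Pi_\Theta(Y)$ if and only if $\ip{Y-Z'}{Z-Z'}\le 0$ for all $Z\in\Theta$ \cite[Ch.~6]{beck}.
\item[(F2)] Let $\Pi_r$ keep the $r$ leading terms of an SVD of $\theta$, with ties broken arbitrarily, and leave $\gamma$ unchanged. Then $\Pi_r(Y)$ is a nearest point to $Y$ among the pairs with $\rank(\theta)\le r$ \cite{EY}.
\end{description}

\subsection{Model setup}

The data consist of labels $y_1,\dots,y_n\in\{0,\dots,\kappa\}$, features $\Xd\in\R^{p\times n}$, and auxiliary features $\Xa\in\R^{q\times n}$. The unknowns are factors $W\in\R^{p\times r}$ and $H\in\R^{r\times n}$, and regression coefficients $\beta\in\R^{r\times\kappa}$ and $\gamma\in\R^{q\times\kappa}$. Given a score function $h$, such as $h=\exp$, an activation $a\in\R^\kappa$ incurs the loss
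\[
\ell(y,a)=\log\Big(1+\sum_{c=1}^\kappa h(a_c)\Big)-\sum_{c=1}^\kappa \mathbf 1_{\{y=c\}}\log h(a_c).
\]
The lifting of \cite{LLY} joins $B=WH$ and a second product $A$ into a matrix $\theta$ of rank at most $r$. We record it together with two further matrices, $U$ and $\Psi$:
\[
\begin{array}{l|cccc}
 & A & \theta & U & \Psi\\ \hline
\text{SMF-}W & W\beta & [A,B] & [A^T,\gamma^T] & [\Xd\parallel\Xa]\\
\text{SMF-}H & \beta^TH & [A\parallel B] & [A,\gamma^T] & [I_n\parallel \Xa]
\end{array}
\]
In both models the activation of sample $i$ is $U\psi_i$, where $\psi_i$ is the $i$th column of $\Psi$. The pair $(U,B)$ is a rearrangement of the entries of $Z=[\theta,\gamma]$, so $\norm{Z}^2=\norm{U}^2+\norm{B}^2$. Both lifted problems of \cite{LLY} now read
\begin{equation}\label{eq:F}
\min_{Z\in\Theta,\ \rank(\theta)\le r}\ F(Z):=\sum_{i=1}^n\ell(y_i,U\psi_i)+\lambda\norm{U}^2+\xi\norm{\Xd-B}^2,
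\end{equation}
with weights $\lambda\ge0$ and $\xi>0$.

\subsection{Related works}

The closest work is \cite{LLY}, together with its earlier version \cite{LLY22}. Following Wang, Zhang and Gu \cite{WZG}, its proof builds a subspace at every iteration from the singular vectors of three matrices. It defines auxiliary iterates by projecting onto that subspace, and shows that this projection does not change the truncated SVD \cite[Lem.~C.3]{LLY}. The authors note that the whole space could be used instead, at the price of losing the factor $\sqrt{3r}$ in the error term to an uncontrolled one \cite[Rem.~C.4]{LLY}. They bound the Hessian using Kronecker products and, for SMF-$H$, block determinants and a characteristic polynomial. We need none of these constructions. We do keep their standard arguments for the contraction of the gradient step and for optimality, and their stacking of $A$ with $\gamma$ for SMF-$W$. The sequel \cite{LLY24} concerns local landscapes and a different algorithm.

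Our treatment of truncation comes from the literature on iterative hard thresholding, whose matrix version appears in \cite{JMD}. The loss of a factor $2$ under truncation was used by Blumensath and Davies \cite{BD}. Expanding the square in the nearest-point inequality is also a known device \cite[Ch.~6]{FR}. Oymak, Recht and Soltanolkotabi \cite{ORS} obtain the factor $2$ for least squares over general nonconvex sets, and remark on smooth losses. Zhang \cite{zhang} proves global linear convergence for $L/\mu<3$ under weaker, rank-restricted curvature bounds, by combining a descent inequality with a uniform progress estimate. These analyses concern iterations with a single projection. We observe that the inner-product argument also passes through the convex projection, and gives the rank-dependent error term directly.

The golden ratio in Theorem \ref{thm:golden} is the sharp thresholding constant found for sparse vectors by Shen and Li \cite{SL}. Its matrix form, Lemma \ref{lem:golden}, can also be deduced from \cite[Lem.~3.2]{zhang}, whose proof likewise completes a square and applies (F2). We include a direct proof and claim only the application to SMF.

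\section{Methods}

\subsection{Sketch of key idea}

Leave the rank constraint aside and consider the ordinary projected gradient map
\begin{equation}\label{eq:T}
T(Z):=\Pi_\Theta\big(Z-\tau\nabla F(Z)\big).
\end{equation}
If the Hessian of $F$ has its eigenvalues in $[\mu,L]$, then $T$ is Lipschitz with constant
\begin{equation}\label{eq:eta}
\eta:=\max(|1-\tau\mu|,\,|1-\tau L|)=\max(1-\tau\mu,\ \tau L-1).
\end{equation}
A stationary point $Z^*$ is fixed by $T$. If it also satisfies the rank constraint, then truncation moves $T(Z)$ by at most $\norm{T(Z)-Z^*}$. Hence
\[
\norm{\Pi_r(T(Z))-Z^*}\le 2\norm{T(Z)-T(Z^*)}\le2\eta\norm{Z-Z^*}.
\]
When $Z^*$ is not stationary, we square the nearest-point inequality instead of using the triangle inequality. The defect $Z^*-T(Z^*)$ then enters only through its inner product with the error, whose matrix part has rank at most $2r$. This is why no subspace is needed.

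To find $\mu$ and $L$, note that \eqref{eq:F} is a ridge-regularized classification loss in $U$ plus a separate quadratic in $B$. The two models differ only in the design matrix $\Psi$, so one computation serves both.

\subsection{Algorithm}

From an initial point $Z_0$, lifted projected gradient descent (PGD) with stepsize $\tau>0$ computes
\begin{equation}\label{eq:alg}
Z_t=\Pi_r\big(T(Z_{t-1})\big),\qquad t\ge1.
\end{equation}
The factors $W,H,\beta$ are read off from an SVD of the last iterate. This is Algorithm 1 of \cite{LLY}, with $\Pi_\Theta$ acting on the whole pair $[\theta,\gamma]$, as in the text and proofs of that paper. Its pseudocode displays the case in which $\gamma$ is unconstrained.

\section{Global convergence guarantee}

We need the following parts of Assumptions 3.1--3.3 of \cite{LLY}.

\begin{assumption}[Bounded activation]\label{a1}
For some $M>0$, the convex set $\D:=\{Z:\norm{U\psi_i}\le M\text{ for all }i\}$ contains the iterates $Z_t$, $t\ge0$, and the point $Z^*$ with which they are compared.
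\end{assumption}

\begin{assumption}[Covariance]\label{a2}
For some $\delta^\pm>0$, the matrix $\Phi=[\Xd\parallel\Xa]$ satisfies $\delta^-I\preceq n^{-1}\Phi\Phi^T\preceq\delta^+I$.
\end{assumption}

\begin{assumption}[Observed information]\label{a3}
Each $\ell(y_i,\cdot)$ is $C^2$ near the ball $\norm{a}\le M$. For some $\alpha^\pm>0$, the bounds $\alpha^-I\preceq\nabla_a^2\ell(y_i,a)\preceq\alpha^+I$ hold on that ball for all $i$.
\end{assumption}

In \cite{LLY} the activation bound is a blanket hypothesis, applied both at the iterates and throughout $\Theta$. That reading gives Assumption \ref{a1} and, in addition, $\Theta\subseteq\D$.

We have $c^-I\preceq\Psi\Psi^T\preceq c^+I$, where
\begin{equation}\label{eq:c}
(c^-,c^+):=\begin{cases}(n\delta^-,\ n\delta^+)&\text{for SMF-}W,\\ (0,\ 1+\norm{\Xa}_2^2)&\text{for SMF-}H.\end{cases}
\end{equation}
The first case is Assumption \ref{a2}, and the second follows from $\Psi^T\Psi=I_n+\Xa^T\Xa$. Set
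\begin{equation}\label{eq:muL}
\mu:=\min(2\xi,\ 2\lambda+\alpha^-c^-),\qquad L:=\max(2\xi,\ 2\lambda+\alpha^+c^+).
\end{equation}

\begin{theorem}[Exponential convergence]\label{thm:main}
Let $Z_t$ be the iterates \eqref{eq:alg} for either model, and let $Z^*=[\theta^*,\gamma^*]\in\Theta$ have $\rank(\theta^*)\le r$. Suppose that Assumptions \ref{a1}--\ref{a3} hold, that $L<3\mu$, and that $\tau\in(\frac1{2\mu},\frac3{2L})$. With $\eta$ as in \eqref{eq:eta}, put $\rho:=2\eta$. Then $\rho<1$ and the following hold.
\begin{description}
\item[(i)] (Correctly specified case) If $Z^*$ is stationary for $F$ over $\Theta$, then
\[
\norm{Z_t-Z^*}\le\rho^t\norm{Z_0-Z^*}\qquad(t\ge1).
\]
Moreover, $Z^*$ is the unique minimizer of $F$ over $\Theta\cap\D$. If $\Theta\subseteq\D$, or if $h=\exp$, it is the unique minimizer over $\Theta$, and hence the unique solution of \eqref{eq:F}.
\item[(ii)] (Possibly misspecified case) In general, let $G=[G_\theta,G_\gamma]:=(Z^*-T(Z^*))/\tau$. Then
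\[
\norm{Z_t-Z^*}\le\rho^t\norm{Z_0-Z^*}+\frac{2\tau}{1-\rho}\Big(\sqrt{2r}\,\norm{G_\theta}_2+\norm{G_\gamma}\Big)\qquad(t\ge1).
\]
\end{description}
\end{theorem}

Part (i) corresponds to \cite[Thm.~3.5]{LLY}. Part (ii) corresponds to \cite[Thm.~D.1(ii)]{LLY}, with $\sqrt{3r}$ lowered to $\sqrt{2r}$. Those statements are false as printed, and we have corrected two constants.
\begin{enumerate}
\item \emph{The rate.} The printed rate is $2(1-\tau\mu)$. The proof in \cite{LLY} goes through its Theorem C.2, whose rate is our $\rho$. The two rates coincide for all $\tau\le2/(\mu+L)$, which includes the stepsize that minimizes $\rho$. For larger stepsizes the printed rate can fail (Example \ref{ex:rate}).
\item \emph{The smoothness constant for SMF-$H$.} The printed $L$ has $1$ in place of $1+\norm{\Xa}_2^2$. The two agree when there are no auxiliary features. Otherwise the printed value does not guarantee convergence at all (Example \ref{ex:cycle}).
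\end{enumerate}
The values of $\mu$ for both models, and of $L$ for SMF-$W$, are those of \cite{LLY}.

The proof has two parts. Appendix \ref{app:lpgd} establishes the conclusions for any function whose Hessian lies between $\mu I$ and $LI$. Appendix \ref{app:main} checks these bounds for $F$.

\section{Sharper contraction guarantee}

In the correctly specified case the factor $2$ can be lowered to $\varphi:=(1+\sqrt5)/2$.

\begin{theorem}[Improved rate]\label{thm:golden}
Let $Z^*$ be stationary for $F$ over $\Theta$ with $\rank(\theta^*)\le r$, and suppose that Assumptions \ref{a1}--\ref{a3} hold. For any $\tau>0$, the iterates \eqref{eq:alg} satisfy
\[
\norm{Z_t-Z^*}\le(\varphi\eta)^t\norm{Z_0-Z^*}\qquad(t\ge1).
\]
\end{theorem}

At $\tau=2/(\mu+L)$ we have $\eta=(L-\mu)/(L+\mu)$. Convergence is therefore exponential whenever $L/\mu<(\varphi+1)/(\varphi-1)=2+\sqrt5$.

The theorem also gives the printed rate beyond the stepsizes that the argument of \cite{LLY} reaches. By \eqref{eq:eta},
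\begin{equation}\label{eq:range}
\varphi\eta\le2(1-\tau\mu)\qquad\text{whenever}\qquad\tau\le\frac{2+\varphi}{2\mu+\varphi L}.
\end{equation}
This range contains the whole interval $(\frac1{2\mu},\frac3{2L})$ once $L/\mu\ge6/(4-\varphi)\approx2.52$.

\section{Counterexamples to the printed constants}\label{sec:examples}

Both examples use
\[
\kappa=p=r=1,\quad n=2,\quad (y_1,y_2)=(0,1),\quad \Xd=[1,-1],\quad h=\exp,\quad \lambda=\tfrac12,\quad M=3.
\]
The second derivative of $\ell$ is $e^a/(1+e^a)^2$, so $\alpha^+=1/4$ and $0<\alpha^-<e^{-3}<1/20$. In each example $\Theta\subseteq\D$, and $\Theta$ forces $A=0$. Every point of $\Theta$ then has $\rank(\theta)\le1$, so $\Pi_r$ acts trivially and the iterates stay in $\Theta$.

\begin{example}[The rate]\label{ex:rate}
In either model take $q=0$, $\Theta=\{A=0\}$, $\xi=3/4$ and $\tau=9/10$. Then $\delta^\pm=1$, $1\le\mu<11/10$ and $L=3/2$, and these agree with the printed constants. The stepsize is admissible, and $0<2(1-\tau\mu)\le1/5$. The stationary point has $B=\Xd$. From any other point of $\Theta$,
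\[
B_t-\Xd=(1-2\tau\xi)^t(B_0-\Xd)=(-7/20)^t(B_0-\Xd).
\]
Since $7/20>1/5$, the printed bound fails for every $t\ge1$.
\end{example}

\begin{example}[The smoothness constant]\label{ex:cycle}
In SMF-$H$ take $q=1$, $\Xa=[2,2]$, $\Theta=\{A=0,\ |\gamma|\le1\}$, $\xi=1/2$ and $\tau=3/4$. Assumption \ref{a2} holds because $n^{-1}\Phi\Phi^T=\operatorname{diag}(1,4)$. The printed constants are $\mu=1$ and $L=5/4$. With them the stepsize is admissible, and both formulas for the rate give $1/2$.

On $\Theta$ we have $\partial F/\partial\gamma=\gamma+2\tanh\gamma$, so the point with $B=\Xd$ and $\gamma=0$ is stationary. The gradient step in $\gamma$ is the odd map
\[
\gamma\longmapsto\tfrac14\gamma-\tfrac32\tanh\gamma.
\]
The function $6\tanh\gamma-5\gamma$ is positive for small $\gamma>0$ and negative at $1$, so it has a root $\gamma_0\in(0,1)$. Starting in $\Theta$ with this value gives $\gamma_t=(-1)^t\gamma_0$. The iterates do not converge.
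\end{example}

The second error arises in the characteristic polynomial computed in \cite[App.~D]{LLY}, whose Schur complement factor has roots other than $2\lambda$. Our replacement cannot be lowered as a general Hessian bound. For $\kappa=1$ and $h=\exp$, the Hessian in $U$ at $U=0$ is $2\lambda I+\frac14\Psi\Psi^T$, and its largest eigenvalue is exactly $2\lambda+\alpha^+(1+\norm{\Xa}_2^2)$.

\section{Conclusion and Limitations}

Exponential convergence of lifted PGD for SMF follows from a bound on one quadratic form, the contraction of ordinary PGD, and the nearest-point property of the truncated SVD. As in \cite{LLY}, bounded activation along the iterates is assumed, and exact convergence requires a stationary point of rank at most $r$. The printed rate holds in the range \eqref{eq:range} and fails for some larger stepsizes; we have not located the exact boundary. We do not treat the statistical result \cite[Thm.~4.1]{LLY}. Nor do we treat objectives with only rank-restricted curvature, since the SMF objective has the required curvature in every direction.

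\appendix

\section{Exponential convergence of low-rank PGD}\label{app:lpgd}

In this section $F$ is a general function of a pair $Z=[\theta,\gamma]$. The map $T$, the number $\eta$ and the iterates are still defined by \eqref{eq:T}--\eqref{eq:alg}.

\begin{theorem}\label{thm:lpgd}
Let $F$ be $C^2$ near a convex set $\D$, with $\mu I\preceq\nabla^2F\preceq LI$ on $\D$. Suppose that $\D$ contains the iterates and a point $Z^*\in\Theta$ with $\rank(\theta^*)\le r$. Put $G=[G_\theta,G_\gamma]:=(Z^*-T(Z^*))/\tau$. Then for $t\ge1$,
\begin{equation}\label{eq:onestep}
\norm{Z_t-Z^*}\le2\eta\norm{Z_{t-1}-Z^*}+2\tau\big(\sqrt{2r}\,\norm{G_\theta}_2+\norm{G_\gamma}\big).
\end{equation}
If $Z^*$ is stationary over $\Theta$, then $G=0$ and $F(Z)\ge F(Z^*)+\frac\mu2\norm{Z-Z^*}^2$ for all $Z\in\Theta\cap\D$.
\end{theorem}

\begin{proof}
\textbf{Step 1: The map $T$.}
The Jacobian $I-\tau\nabla^2F$ of $Z\mapsto Z-\tau\nabla F(Z)$ is symmetric. On $\D$ its eigenvalues lie in $[1-\tau L,\,1-\tau\mu]$, so its operator norm is at most $\eta$. Since $\D$ is convex, the mean value inequality and (F1) give
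\begin{equation}\label{eq:lip}
\norm{T(Z)-T(Z')}\le\eta\norm{Z-Z'}\qquad(Z,Z'\in\D).
\end{equation}

\textbf{Step 2: Truncation.}
Let $E:=Z_t-Z^*$ and $V:=T(Z_{t-1})-Z^*$. By (F2), $Z_t$ is at least as close to $T(Z_{t-1})$ as $Z^*$ is, which says $\norm{V-E}^2\le\norm{V}^2$. Expanding the square gives
\begin{equation}\label{eq:key}
\norm{E}^2\le2\ip{E}{V}=2\ip{E}{T(Z_{t-1})-T(Z^*)}-2\tau\ip{E}{G}.
\end{equation}
By \eqref{eq:lip}, the first term on the right is at most $2\eta\norm{E}\norm{Z_{t-1}-Z^*}$. For the second, write $E=[E_\theta,E_\gamma]$. The matrix $E_\theta=\theta_t-\theta^*$ has an SVD $\sum_j\sigma_ju_jv_j^T$ with at most $2r$ terms. By Cauchy--Schwarz,
\[
|\ip{E}{G}|\le\sum_j\sigma_j\,|u_j^TG_\theta v_j|+\norm{E_\gamma}\norm{G_\gamma}\le\norm{E}\big(\sqrt{2r}\,\norm{G_\theta}_2+\norm{G_\gamma}\big).
\]
Dividing \eqref{eq:key} by $\norm{E}$ proves \eqref{eq:onestep}, which is trivial if $E=0$.

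\textbf{Step 3: Stationary points.}
If $Z^*$ is stationary, then (F1) with $Y=Z^*-\tau\nabla F(Z^*)$ gives $T(Z^*)=Z^*$, so $G=0$. For $Z\in\Theta\cap\D$, Taylor's theorem gives
\[
F(Z)-F(Z^*)\ge\ip{\nabla F(Z^*)}{Z-Z^*}+\tfrac\mu2\norm{Z-Z^*}^2\ge\tfrac\mu2\norm{Z-Z^*}^2.\qedhere
\]
\end{proof}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:golden}}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
Fix $Z\in\D$ and a direction $Z'$ with blocks $(U',B')$. Differentiating \eqref{eq:F} twice along $Z'$ gives
\[
\ip{Z'}{\nabla^2F(Z)Z'}=\sum_{i=1}^n(U'\psi_i)^T\,\nabla_a^2\ell(y_i,U\psi_i)\,(U'\psi_i)+2\lambda\norm{U'}^2+2\xi\norm{B'}^2.
\]
By Assumption \ref{a3}, the sum over $i$ lies between $\alpha^-\norm{U'\Psi}^2$ and $\alpha^+\norm{U'\Psi}^2$. By \eqref{eq:c}, it therefore lies between $\alpha^-c^-\norm{U'}^2$ and $\alpha^+c^+\norm{U'}^2$. Since $\norm{Z'}^2=\norm{U'}^2+\norm{B'}^2$, the constants \eqref{eq:muL} satisfy
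\begin{equation}\label{eq:hess}
\mu I\preceq\nabla^2F\preceq LI\quad\text{on }\D.
\end{equation}
Thus Theorem \ref{thm:lpgd} applies. The stepsize satisfies $\frac12<\tau\mu\le\tau L<\frac32$, so $\rho=2\eta<1$. Iterating \eqref{eq:onestep} and summing the geometric series proves (ii). If $Z^*$ is stationary, the last assertion of Theorem \ref{thm:lpgd} gives the bound in (i) and unique minimality over $\Theta\cap\D$. This includes the case $\Theta\subseteq\D$.

Finally, let $h=\exp$. Then $\ell(y,\cdot)$ is a log-sum-exp function minus a linear one, so $F$ is convex everywhere and the stationary point $Z^*$ minimizes it over $\Theta$. A second minimizer would make $F$ constant on a segment starting at $Z^*$, contradicting $\nabla^2F(Z^*)\succeq\mu I$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:golden}}

\begin{lemma}[cf.\ \cite{SL,zhang}]\label{lem:golden}
If $\rank(\theta^*)\le r$, then $\norm{\Pi_r(Y)-Z^*}\le\varphi\norm{Y-Z^*}$ for every pair $Y$.
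\end{lemma}

\begin{proof}
Let $E:=\Pi_r(Y)-Z^*$ and $R:=Y-\Pi_r(Y)$. Passing from $Y$ to $\Pi_r(Y)+\varphi R$ multiplies the discarded singular values by $\varphi>1$ and keeps the others. By (F2), the squared distance to the pairs of rank at most $r$ is the sum of the squares of all but the $r$ largest singular values. This sum equals $\norm{R}^2$ for $Y$, and it cannot decrease when singular values increase. Hence
\[
\norm{R}^2\le\norm{E+\varphi R}^2=\varphi\norm{E+R}^2-(\varphi-1)\norm{E}^2+\varphi(\varphi-1)\norm{R}^2.
\]
Since $\varphi(\varphi-1)=1$, the terms in $\norm{R}^2$ cancel. What remains is $\norm{E}^2\le\varphi^2\norm{E+R}^2=\varphi^2\norm{Y-Z^*}^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:golden}]
The derivations of \eqref{eq:hess} and \eqref{eq:lip} place no restriction on $\tau>0$ or on $L/\mu$. Stationarity gives $T(Z^*)=Z^*$, so Lemma \ref{lem:golden} yields
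\[
\norm{Z_t-Z^*}\le\varphi\norm{T(Z_{t-1})-T(Z^*)}\le\varphi\eta\norm{Z_{t-1}-Z^*}.
\]
The claim follows by induction on $t$.
\end{proof}

\end{document}
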